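# A short correctness proof for the Beck–Pan branch and bound algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck and Pan proposed a branch and bound algorithm for minimizing a continuous function under continuous inequality constraints. They assume that one constraint makes every feasible subproblem containing it solvable. They also assume that the local minimizers of each equality constrained subproblem are computable and form either a finite set or a path-connected set of global minimizers. We give a short, self-contained proof of their main theorem: under these assumptions the algorithm is finite, and it returns a global solution whenever the problem is feasible. The proof consists of one lemma and one induction. The root of the tree is given the lower bound $-\infty$, and an example shows that some such convention is needed.

**Keywords** Nonconvex programming · Branch and bound · Active constraints · Trust region subproblem

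## 1 Introduction

This paper concerns the global solution of the problem

$$
\text{(P)}\qquad \min_{\mathbf x\in\mathbb R^n}\{f_0(\mathbf x):\ f_i(\mathbf x)\le 0,\ i=1,\dots,m\},
$$

with continuous, possibly nonconvex, functions $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$. The motivating instance is the minimization of a quadratic function under ball, out-of-ball and linear constraints.

With a single ball or sphere constraint, that instance is the *trust region subproblem* (TRS). Moré and Sorensen [8] gave a method for solving it globally. Martínez [7] proved that it has at most one local-non-global minimizer; see Rontsis, Goulart and Nakatsukasa [9] for an eigenvalue approach to computing this point. Bienstock and Michalka [4] and Hsia and Sheu [5] handled additional constraints by enumerating sets of active constraints and examining the local minimizers of the resulting TRS problems.

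Beck and Pan [3] replaced the enumeration by a branch and bound method, Algorithm BB, formulated for the general problem (P). Their main result [3, Theorem 3.1] is that the method is finite and correct. The difficulty is that a node does not solve its own subproblem. It takes its bound from a list of candidates, largely inherited from other nodes, and some of those nodes are never opened. The computed number may therefore fail to be a lower bound.

The proof in [3] uses four lemmas and two corollaries. It defines the candidate sets of the unpruned tree, shows that they contain all local minimizers, and derives a recursion for them. It then compares them with the sets actually computed, and finally treats infinite sets of minimizers. This is the only proof of the theorem known to us. (Ansary Karbasy and Salahi [1] revisited the algorithm for the extended TRS; we have not been able to consult that paper.)

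In this paper we prove the theorem directly, under the same assumptions. Let $U^*$ be the upper bound with which the algorithm stops. We show that every node containing a point of value below $U^*$ is branched. Problem (P) is itself a node of the last layer, where nothing is branched, so it has no such point. The argument needs neither the candidate sets of the unpruned tree nor an analysis of what is lost by fathoming. We give the root the bound $-\infty$, because the theorem is false if the root rule of [3] is read literally (Example 3.1).

The ingredients have precedents. Our only lemma is the path argument that ends the proof of [3, Theorem 3.1], put in extremal form and applied to every node. Choosing a maximal set of active constraints is a standard device, used for example in real algebraic geometry [2, Chapter 13]. The induction is related to those of [3, Lemmas 3.2 and 3.3], and singling out the nodes that must be expanded is familiar from the "critical nodes" of Lai and Sahni [6]. Our contribution is to restrict the induction to points of value below $U^*$: every node needed to pass such a point along also contains it, and is therefore opened.

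Section 2 states the assumptions. Section 3 describes the algorithm, proves the theorem and treats two variants.

**Notations** Vectors are written in boldface. We put $N_i=\{1,\dots,i\}$ and $N_0=\emptyset$. A minimum over the empty set equals $\infty$.

## 2 The model

For disjoint sets $E,I\subseteq N_m$, consider the problem

$$
(\mathrm P_{E,I})\qquad \min\{f_0(\mathbf x):\ f_k(\mathbf x)=0\ \ (k\in E),\quad f_k(\mathbf x)\le 0\ \ (k\in I)\}.
$$

We write $(\mathrm P_E)$ for $(\mathrm P_{E,\emptyset})$, and $M_E$ for the set of its local minimizers. The assumptions are those of [3, Sect. 2], with the regularizing constraint numbered first.

1. The first constraint is *regularizing*: if $1\in E\cup I$ and $(\mathrm P_{E,I})$ is feasible, then its minimum is attained.
2. An oracle computes $M_E$ for any given $E\subseteq N_m$.
3. Each $M_E$ is either finite, or path-connected and made up of global minimizers of $(\mathrm P_E)$.

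If $M_E$ is finite, we put $R_E=M_E$. Otherwise $R_E$ consists of one arbitrarily chosen point of $M_E$. The algorithm uses each $R_E$ at one node at most, so we may regard all these choices as fixed in advance.

## 3 The branch and bound algorithm

A *node* in layer $i\in\{0,\dots,m\}$ is a pair $[i,E]$ with $E\subseteq N_i$. It represents the minimization of $f_0$ over

$$
F_{i,E}=\{\mathbf x\in\mathbb R^n:\ f_k(\mathbf x)=0\ \ (k\in E),\quad f_k(\mathbf x)\le0\ \ (k\in N_i\setminus E)\}.
$$

The root is $[0,\emptyset]$, and the node $[m,\emptyset]$ represents (P). To *branch* $[i,E]$ is to open its two children, $[i+1,E\cup\{i+1\}]$ and $[i+1,E]$. The set $F_{i,E}$ can only shrink when we pass to a child or enlarge $E$.

Each opened node receives a set of *candidates*. At the root, $\tilde C_{0,\emptyset}=R_\emptyset$. For $i\ge1$,

$$
\tilde C_{i,E}=(R_E\cap F_{i,E})\ \cup\bigcup_{\substack{k\in N_i\setminus E\\ [i,E\cup\{k\}]\text{ opened}}}\tilde C_{i,E\cup\{k\}}\qquad\text{if } i\in E, \tag{3.1}
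$$

$$
\tilde C_{i,E}=\tilde C_{i,E\cup\{i\}}\ \cup\ (\tilde C_{i-1,E}\cap F_{i,E})\qquad\text{if } i\notin E. \tag{3.2}
$$

The nodes of layer $i$ are evaluated in increasing order of $\sum_{j\in N_i\setminus E}2^{i-j}$, so $[i,E\cup\{k\}]$ comes before $[i,E]$. Since siblings are opened together, every candidate set on the right-hand sides is known when it is needed.

> **Algorithm BB** (Beck and Pan [3])
>
> 1. Set $U\leftarrow\infty$ and $i\leftarrow0$, and open the root.
> 2. For each opened node $[i,E]$, in the order above:
>    - Compute $\tilde C_{i,E}$.
>    - Set $L_{i,E}=\min\{f_0(\mathbf x):\mathbf x\in\tilde C_{i,E}\}$ if $i\ge1$. At the root, set $L_{0,\emptyset}=-\infty$.
>    - For each $\mathbf x\in\tilde C_{i,E}$ in turn, if $\mathbf x$ is feasible for (P) and $f_0(\mathbf x)<U$, set $U\leftarrow f_0(\mathbf x)$ and $Sol\leftarrow\mathbf x$.
> 3. Branch every opened node $[i,E]$ with $L_{i,E}<U$, and fathom the others.
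> 4. If some node of layer $i$ was branched, set $i\leftarrow i+1$ and go to step 2. Otherwise stop, and return $U$ and (if it was assigned) $Sol$.

This is the version to which [3, Theorem 3.1] refers, with one representative for each infinite set $M_E$. The root bound and three misprints in [3] are discussed after the proof.

The following lemma does not involve the run of the algorithm.

**Lemma 3.1** *Suppose that assumptions (1) and (3) hold. If $i\ge1$ and $F_{i,E}\neq\emptyset$, then there is a set $A$ with $E\subseteq A\subseteq N_i$ such that $R_A$ contains a global minimizer of $f_0$ over $F_{i,E}$.*

*Proof* By assumption (1), $f_0$ has global minimizers over $F_{i,E}$. Choose one, $\mathbf x$, for which the active set $A=\{k\in N_i:f_k(\mathbf x)=0\}\supseteq E$ has the largest cardinality. Let

$$
g=\max_{k\in N_i\setminus A}f_k\qquad(g\equiv-1\text{ if }A=N_i).
$$

Then $g$ is continuous, $g(\mathbf x)<0$, and every feasible point of $(\mathrm P_A)$ with $g\le0$ lies in $F_{i,E}$. This includes all feasible points of $(\mathrm P_A)$ near $\mathbf x$, so $\mathbf x\in M_A$. If $M_A$ is finite, then $\mathbf x\in R_A$ and we are done.

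Otherwise, by assumption (3), $M_A$ is path-connected and $f_0$ equals $f_0(\mathbf x)$ on it. Hence every $\mathbf z\in M_A$ with $g(\mathbf z)\le0$ minimizes $f_0$ over $F_{i,E}$. No $\mathbf z\in M_A$ has $g(\mathbf z)=0$, since it would be a minimizer with a larger active set than $\mathbf x$. By the intermediate value theorem, $g<0$ throughout $M_A$. So the point of $R_A$ minimizes $f_0$ over $F_{i,E}$. □

**Theorem 3.1** *Under assumptions (1), (2) and (3), Algorithm BB, with root bound $-\infty$, stops after evaluating at most $2^{m+1}-1$ nodes. If (P) is feasible, it returns a global optimal solution and the optimal value. Otherwise it returns $U=\infty$.*

*Proof* By (3.1) and (3.2), each computed set $\tilde C_{i,E}$ is a finite subset of $F_{i,E}$. All candidates in layer $m$ are therefore feasible for (P), so $L_{m,E}\ge U$ in step 3, and no node of layer $m$ is branched. Thus the algorithm stops after at most $\sum_{i=0}^m2^i=2^{m+1}-1$ nodes.

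Let $U^*$ be the final value of $U$, so that $U\ge U^*$ throughout the run. Call a node $[i,E]$, opened or not, *critical* if $F_{i,E}$ contains a point with $f_0<U^*$. We claim that for every critical node $[i,E]$:

- **(a)** the node is opened;
- **(b)** if $E\subseteq A\subseteq N_i$, $\mathbf x\in R_A\cap F_{i,E}$ and $f_0(\mathbf x)<U^*$, then $\mathbf x\in\tilde C_{i,E}$;
- **(c)** the node is branched.

We use induction on $i$ and, within a layer, downward induction on $|E|$. At the root, all three statements hold by construction. Let $[i,E]$ be critical with $i\ge1$.

(a) The feasible set of the parent contains $F_{i,E}$. So the parent is critical, and by induction it is branched.

(b) There are three cases.

- If $i\notin A$, then $E\subseteq A\subseteq N_{i-1}$. Induction gives $\mathbf x\in\tilde C_{i-1,E}$, and (3.2) gives $\mathbf x\in\tilde C_{i,E}$.
- If $i\in A$ and $A=E$, then $\mathbf x\in R_E\cap F_{i,E}\subseteq\tilde C_{i,E}$ by (3.1).
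- If $i\in A$ and $A\ne E$, let $k=\max(A\setminus E)$. Since $f_k(\mathbf x)=0$, we have $\mathbf x\in F_{i,E\cup\{k\}}$, so the node $[i,E\cup\{k\}]$ is critical. By induction it is opened and $\mathbf x\in\tilde C_{i,E\cup\{k\}}$. If $i\in E$, this set is contained in $\tilde C_{i,E}$ by (3.1). If $i\notin E$, then $k=i$ and the same inclusion holds by (3.2).

(c) The minimizer $\mathbf x$ provided by Lemma 3.1 satisfies $f_0(\mathbf x)<U^*$, because the node is critical. By (b) it is a candidate, so $L_{i,E}\le f_0(\mathbf x)<U^*\le U$, and the node is branched. This proves the claim.

The node $[m,\emptyset]$ is not branched, so it is not critical. In other words, $f_0\ge U^*$ on the feasible set of (P). If that set is nonempty, then $U^*<\infty$, so $Sol$ is a feasible point of value $U^*$ and is optimal. If it is empty, then $U$ is never updated. □

In [3], the number $L_{i,E}$ is meant to be a lower bound for all descendants of $[i,E]$. The printed algorithm, however, takes $L_{0,\emptyset}$ to be the minimum of $f_0$ over $R_\emptyset$. This need not be a lower bound, because the root does not contain the regularizing constraint.

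*Example 3.1* Let $n=m=1$ and $f_1(x)=x^2-4$. Assumption (1) holds by compactness, and $M_{\{1\}}=\{-2,2\}$.

- For $f_0(x)=-x^2$ we have $M_\emptyset=\emptyset$. The printed rule gives $L_{0,\emptyset}=U=\infty$, so the root is fathomed and no solution is returned.
- For $f_0(x)=x^2-x^4$ we have $M_\emptyset=\{0\}$. The printed rule gives $L_{0,\emptyset}=U=0$ and returns $x=0$, although $f_0(2)=-12$.

Both instances satisfy all three assumptions.

*Remark 3.1* The convention $L_{0,\emptyset}=-\infty$ costs no generality. If the printed rule branches the root, the run coincides with ours and Theorem 3.1 applies. If it fathoms the root and $f_0$ attains its minimum over $\mathbb R^n$, then $R_\emptyset$ contains an unconstrained global minimizer by assumption (3). In that case $U\le L_{0,\emptyset}=\min_{\mathbb R^n}f_0$, so the output is again optimal. In the only remaining case, Example 3.1 shows that the printed rule can fail.

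*Remark 3.2* We have corrected three misprints of [3]. Its step 3 has $E\cup\{i\}$ for $E\cup\{i+1\}$, and its step 4 returns to step 3 instead of step 2. Also, the right-hand side of its formula (3.6), our (3.1), lacks a tilde, although the algorithm stores only the sets $\tilde C$. The last point does not affect the proof. Without the tilde, the term indexed by $k$ in (3.1) is the union of the sets $R_A\cap F_{i,E\cup\{k\}}$ over $E\cup\{k\}\subseteq A\subseteq N_i$. This is still a finite subset of $F_{i,E}$, and it contains the point $\mathbf x$ in the third case of (b) by definition.

### 3.1 Heuristics and extra candidates

Two variants are useful in practice. The heuristic of [3, Sect. 3.1] selects the next constraint during the run. In addition, a TRS oracle that tests only necessary optimality conditions may return a feasible point that is not a local minimizer; see [5, Sect. 2.1].

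**Corollary 3.1** *Under assumptions (1), (2) and (3), Theorem 3.1 remains valid with either or both of the following changes.*

1. *The constraints after the first, regularizing, one are ordered adaptively by any rule.*
2. *Each $R_E$ is enlarged by finitely many feasible points of $(\mathrm P_E)$.*

*Proof* For the first change, number the constraints in the order in which the run selects them, with the unused ones last. The run is then a run of Algorithm BB for that fixed order. For the second, the proof of Theorem 3.1 uses only two facts about the sets $R_A$: they are finite sets of feasible points of $(\mathrm P_A)$, and they satisfy the conclusion of Lemma 3.1. Both facts survive the enlargement. □
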